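# The Exact Breakdown Point of the Integrated Rank-Weighted Median

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integrated rank-weighted (IRW) median maximizes univariate Tukey depth averaged over all directions. Its breakdown point in $\mathbb R^d$ is known to be at least $1/(d+1)$, and at least $1/3$ under half-space symmetry. For gross-error contamination, we give an exact variational formula for the breakdown point at every distribution in every dimension $d\ge2$, and we characterize the points to which the median can be moved. The breakdown point is never below $1/3$, and this bound is sharp. At every absolutely continuous distribution it is strictly higher than that of the Tukey median. For nondegenerate elliptical distributions with $d\ge3$ it has a closed form that does not involve the scatter matrix, and it equals $0.432\ldots$ in the normal case. At no distribution can it be raised by averaging a concave increasing function of univariate Tukey depth instead.

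## 1. Introduction

A median is valued for its tolerance of bad data. In several dimensions, medians are often defined as maximizers of a depth function. Tukey depth [11] scores a point by its smallest univariate depth over all projections. Cuevas and Fraiman [2] proposed averaging over projections, which makes depth easy to approximate by simulation. Their *integrated dual* (ID) depth averages univariate simplicial depth. Ramsay, Durocher and Leblanc [8] developed the version that averages univariate Tukey depth, and asked whether this choice gains anything.

Throughout, $d\ge2$, $X\sim F$ takes values in $\mathbb R^d$, and $U$ is uniform on $S^{d-1}$ and independent of $X$. We write $F_u(s)=\Pr(X\cdot u\le s)$ and $\bar F_u(s)=\Pr(X\cdot u\ge s)$.

**Definition 1** (Ramsay, Durocher and Leblanc, 2019, [8])**.** Let $D_T(s;F_u)=\min(F_u(s),\bar F_u(s))$. The *IRW depth* of $y\in\mathbb R^d$ is
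$$D_{IRW}(y;F)=2\,\mathrm E\,D_T(y\cdot U;F_U).$$

This function is not identically zero, and it is upper semicontinuous by Fatou's lemma. It vanishes at infinity because
$$D_T(s;F_u)\le\Pr(\|X\|\ge|s|).\tag{1}$$
Its maximizers, the *deepest points*, therefore form a nonempty compact set $\mathcal D(F)$. The IRW median is the deepest point, or an average of the deepest points if there are several.

**Definition 2.** For $0<\epsilon<1$, the *attainable set* and the *breakdown point* are
$$\mathcal A_\epsilon(F)=\bigcup_Q\mathcal D\big((1-\epsilon)F+\epsilon Q\big),\qquad \epsilon^*(F)=\inf\{\epsilon:\mathcal A_\epsilon(F)\text{ is unbounded}\},$$
where $Q$ ranges over all distributions on $\mathbb R^d$.

For the Tukey median these quantities are well understood. Donoho and Gasko [3] showed that its breakdown point is at least $1/(d+1)$, and is $1/3$ at absolutely continuous, centrally symmetric distributions. Chen and Tyler [1] found its maximum bias under symmetry, where point masses are least favourable. Exact breakdown points for general data are given in [5, 6], and stronger contamination models are treated in [13].

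For the IRW median, the best published results that we know are Theorem 5 and Corollary 2 of [8]. They transfer the lower bounds for the Tukey median: $1/(d+1)$ in general and $1/3$ under half-space symmetry. Later work has addressed affine standardization [10] and private estimation [9].

We determine $\mathcal A_\epsilon(F)$ and $\epsilon^*(F)$ for every $F$. The value $1/3$, which is the best case for the Tukey median at absolutely continuous distributions, turns out to be the worst case for the IRW median. We also answer the question of [8] as far as breakdown is concerned. IRW depth is optimal, at every distribution, in a class of integrated depths that contains ID depth. At the standard normal distribution with $d\ge3$ it is strictly better than ID depth.

Our starting point is the classical comparison of an objective function near the data with its value at a distant cluster [3, 4]. Here the relevant competitors of the cluster lie between it and the data. Their depth differs from that of the cluster by a vanishing amount, and the sign of that difference decides breakdown.

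Section 2 describes the attainable set. Section 3 gives the breakdown point, its sharp bounds and its value at elliptical distributions, and compares it with those of other depth medians. Section 4 treats the in-sample median of [8], and Section 5 discusses limitations. All proofs are in Appendix A.

## 2. The IRW Median Under Contamination

We measure contamination by the odds $\eta=\epsilon/(1-\epsilon)$. For a vector $e\ne0$, let $\mathrm E_e$ and $\Pr_e$ denote expectation and probability given $U\cdot e>0$. Define
$$\Psi_\eta(y,e)=2\,\mathrm E_e\min\big(\bar F_U(y\cdot U),\ F_U(y\cdot U)-\eta\big).\tag{2}$$
This quantity depends only on the uncontaminated distribution. It measures how well $y$ competes with a point mass lying in direction $e$ from $y$.

**Theorem 1.** *For every $F$, every $0<\epsilon<1$ and every $z\in\mathbb R^d$, the following are equivalent.*

1. *$z\in\mathcal A_\epsilon(F)$.*
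2. *$z$ is a deepest point of $(1-\epsilon)F+\epsilon\delta_z$.*
3. *$\Psi_\eta(y,z-y)\le D_{IRW}(z;F)$ for all $y\ne z$.*

*If these hold and $F$ is not concentrated on a line, then $z$ is the only deepest point of $(1-\epsilon')F+\epsilon'\delta_z$ for every $\epsilon'\in(\epsilon,1)$.*

Thus point masses are least favourable, without any symmetry assumption. By the last assertion, the rule used to break ties does not affect the breakdown point when $F$ is not concentrated on a line.

In the spherical case Theorem 1 gives the whole maximum bias curve. Let $W$ be the absolute value of the first coordinate of $U$.

**Corollary 1.** *Let $F$ be spherically symmetric about $0$ with no atom there, and let $h(x)=2F_u(x)-1$. Then*
$$\mathcal A_\epsilon(F)=\Big\{z:\ \mathrm E\,h(\|z\|W)\le\eta+\inf_{s\ge0}\mathrm E\,|h(sW)-\eta|\Big\}.$$
*For the standard normal distribution, this set contains the ball of radius $\eta\sqrt{\pi d/2}$ about $0$.*

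## 3. The Breakdown Point

Define
$$M(\eta)=\min_{e\in S^{d-1}}\ \sup_{y\in\mathbb R^d}\Psi_\eta(y,e),\qquad \eta^*(F)=\min\{\eta\ge0:M(\eta)\le0\}.\tag{3}$$
Both minima are attained, and $\eta^*(F)\le1$; see Appendix A.

**Theorem 2.** *For every $F$, the set $\mathcal A_\epsilon(F)$ is bounded if $\eta<\eta^*(F)$ and unbounded if $\eta>\eta^*(F)$. Consequently,*
$$\epsilon^*(F)=\frac{\eta^*(F)}{1+\eta^*(F)}.$$

Theorem 2 also covers samples. Let $F_n$ be the empirical distribution of $n$ points, and let $k_n^*$ be the least number of added points that can carry a deepest point arbitrarily far. The finite sample addition breakdown point is $k_n^*/(n+k_n^*)$.

**Proposition 1.** *Every sample satisfies $n\eta^*(F_n)\le k_n^*\le n\eta^*(F_n)+1$. If the points are drawn independently from $F$, and either $\mathrm E\|X\|<\infty$ or $\epsilon^*(F)=1/2$, then*
$$\frac{k_n^*}{n+k_n^*}\xrightarrow{\text{a.s.}}\epsilon^*(F).$$

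### 3.1. Properties

**Theorem 3.** *In every dimension $d\ge2$, the breakdown point has the following properties.*

1. *(Universal Bounds) Every $F$ satisfies $1/3\le\epsilon^*(F)\le1/2$. The lower bound is strict if $F$ is not concentrated on two parallel lines.*
2. *(Effect of Tails) If $\mathrm E|X\cdot u|=\infty$ for every unit vector $u$, then $\epsilon^*(F)=1/2$. If $F$ has no atoms and $\mathrm E\|X\|<\infty$, then $\epsilon^*(F)<1/2$.*
3. *(Sharpness) The infimum of $\epsilon^*(F)$ over absolutely continuous, centrally symmetric distributions is $1/3$.*

Applying Property 1 to the retained observations shows that replacing fewer than $n/3$ points of any sample cannot cause breakdown. General position is not required.

For elliptical distributions the variational problem (3) can be solved.

**Theorem 4.** *Let $d\ge3$ and $X=\mu+\Sigma^{1/2}X_0$, where $\Sigma$ is positive definite and $X_0$ is spherically symmetric with $\Pr(X_0=0)=0$. Let $Z$ be the first coordinate of $X_0$. If $\mathrm E|Z|=\infty$, then $\epsilon^*(F)=1/2$. Otherwise, define $q$ by*
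$$\mathrm E\big[|Z|\,\mathbb 1(|Z|\le q)\big]=\tfrac12\,\mathrm E|Z|.$$
*Then*
$$\epsilon^*(F)=\frac{\Pr(|Z|\le q)}{1+\Pr(|Z|\le q)}\ \ge\ \sqrt2-1.$$

The answer does not involve $\Sigma$, although IRW depth is not affine invariant. In the normal case $e^{-q^2/2}=1/2$. Hence every nondegenerate normal distribution with $d\ge3$ has
$$\epsilon^*(F)=1-\frac1{2\Phi(\sqrt{2\log2})}=0.432\ldots,$$
where $\Phi$ is the standard normal distribution function.

### 3.2. Comparison to other depth measures

If $F$ gives no mass to hyperplanes, the Tukey median has breakdown point at most $1/3$. The argument is standard [3]. Put mass $\epsilon>1/3$ at $z$, and let $y\ne z$. One side of a hyperplane through $y$ and $z$ has $F$-mass at most $1/2$. Tilting it slightly gives a closed half-space that contains $y$, omits $z$ and has contaminated mass below $\epsilon$. So $z$ is the Tukey median. By Theorem 3, the IRW median has a strictly higher breakdown point at every such $F$.

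We next vary the univariate depth. Call $\varphi:[0,1]\to[0,\infty)$ a *concave profile* if it is continuous, concave and nondecreasing, is strictly increasing on $[0,1/2]$, and has $\varphi(0)=0$. Put
$$D_\varphi(y;F)=\mathrm E\,\varphi\big(D_T(y\cdot U;F_U)\big),$$
and define $\epsilon_\varphi^*(F)$ as in Definition 2.

For distributions without atoms, the profiles $1-(1-2x)_+^a$ with $a\ge1$ give the corresponding medians proposed at the end of Section 3 of [8]. The choice $a=2$ gives ID depth, $4\,\mathrm E[F_U(y\cdot U)(1-F_U(y\cdot U))]$, at every point that is not an atom. We write $\epsilon^*_{ID}$ for its breakdown point.

**Theorem 5.**

1. *For every $F$ and every concave profile $\varphi$, we have $\epsilon^*_\varphi(F)\le\epsilon^*(F)$.*
2. *Let $F$ be as in Theorem 4, with $\Sigma$ the identity, and let $Z'$ be an independent copy of $Z$. If $\mathrm E|Z|=\infty$, then $\epsilon^*_{ID}(F)=1/2$. Otherwise,*
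$$\epsilon^*_{ID}(F)=\frac{\mathrm E|Z-Z'|}{2\,\mathrm E|Z|+\mathrm E|Z-Z'|},$$
*and for $\epsilon^*_{ID}(F)<\epsilon<1/2$ breakdown can be caused by absolutely continuous contamination.*

**Example 1: Spherical distributions.** Theorems 4 and 5 give the following breakdown points for $d\ge3$.

| Distribution | Tukey | ID | IRW |
|---|---|---|---|
| Uniform on $S^2$ ($d=3$) | $1/3$ | $2/5$ | $\sqrt2-1\approx0.414$ |
| Normal | $1/3$ | $\sqrt2-1\approx0.414$ | $\approx0.432$ |
| Student $t_2$ | $1/3$ | $\pi/(4+\pi)\approx0.440$ | $2\sqrt3-3\approx0.464$ |
| Cauchy | $1/3$ | $1/2$ | $1/2$ |

Taking $\epsilon=0.42$ in the normal case gives absolutely continuous distributions whose ID and IRW medians are arbitrarily far apart. This corrects the statement in [8] that the two medians coincide for continuous distributions.

## 4. An Application to the In-Sample Median

For large $d$, Ramsay, Durocher and Leblanc suggest maximizing depth over the observations only. We call the maximizers *in-sample deepest points*. The comparison behind Theorem 1 shows how much robustness this shortcut costs.

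**Theorem 6.** *Let $n\ge3$ and $1\le k\le n$, and put*
$$\Gamma(n,k)=\Big\lfloor\frac{(n-k+1)^2}{4}\Big\rfloor-\frac{k(k-1)}2.$$
*If $\Gamma(n,k)>0$, then for every sample of size $n$, the in-sample deepest points stay bounded when $k$ arbitrary points are added. If $\Gamma(n,k)<0$ and $d\ge3$, this fails for the vertices of a regular $n$-gon.*

The sign of $\Gamma$ changes at $k\sim n/(1+\sqrt2)$. For $d\ge3$, the worst-case addition breakdown point of the in-sample median therefore tends to $1-1/\sqrt2\approx0.293$.

## 5. Discussion

Averaging over directions was introduced to make depth computable. It also removes the dimension from the worst-case breakdown point, and among concave profiles the IRW choice does best.

There are costs. By Corollary 1, the maximum bias at the standard normal distribution grows at least like $\epsilon\sqrt d$, whereas that of the Tukey median does not grow with $d$ [1]. Also, the spatial median has breakdown point $1/2$ whatever the tails [7], so the optimality in Theorem 5 holds only within the class stated there.

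Some questions remain. Theorem 2 applies to planar elliptical distributions, but our closed form needs $d\ge3$. When an adversary may also choose observations to delete, we have only the lower bound $1/3$. Finally, our results concern the exact depth, and we have not studied how many Monte Carlo directions are needed to approach these breakdown points.

## Appendix A Proofs

Write $D$ for $D_{IRW}$. For a unit vector $e$, let $x_\perp$ be the projection of $x$ onto $e^\perp$. Note that $\mathrm E_e$ and $\mathrm E$ agree on even functions of $U$. Given $U\cdot e>0$, we may write
$$U=We+\sqrt{1-W^2}\,V.$$
Here $V$ is uniform on the unit sphere of $e^\perp$, and $W$ is independent of $V$ with density $p(w)\propto(1-w^2)^{(d-3)/2}$ on $[0,1)$. For $d\ge3$ this density is nonincreasing. Recall that a nonincreasing density on $[0,1]$ is a mixture of uniform densities on intervals $[0,t_0]$.

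We first collect some elementary facts. The hyperplane $U^\perp$ separates two nonzero vectors with probability equal to their angle divided by $\pi$. Hence, for $x\ne0$,
$$\Pr\nolimits_e(x\cdot U\le0)=\frac{\angle(x,e)}\pi\ge\frac{\|x_\perp\|}{\pi\|x\|}.\tag{4}$$
The minimum in (2) lies in $[-\eta,1]$, so
$$|\Psi_\eta(y,e)-\Psi_{\eta'}(y,e')|\le2|\eta-\eta'|+2(1+\eta)\angle(e,e')/\pi.\tag{5}$$
Thus the minimum over $e$ in (3) is attained, and $M$ is continuous. Also, $M$ is nonincreasing and $M(1)\le0$, so $\eta^*$ is well defined and at most $1$.

If $X_\perp$ is not almost surely constant, there is $c>0$ such that
$$\mathrm E_e\bar F_U(y\cdot U)\ge\frac c{1+\|y\|}\quad\text{for all }y.\tag{6}$$
To see this, take two bounded sets of positive probability whose projections are at a distance $2r>0$ from each other. One of the projections is at distance at least $r$ from $y_\perp$. Apply (4) to $y-X$ on the corresponding set.

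If $X_\perp$ is almost surely constant, then $F$ lies on a line parallel to $e$. Taking for $y$ the $(1+\eta)/2$-quantile along this line gives
$$\sup_y\Psi_\eta(y,e)\ge1-\eta>0\quad\text{for }\eta<1.\tag{7}$$

There is a constant $C$, depending on $d$, with $\Pr(W\le w)\le Cw$. Integrating over level sets shows that every nonincreasing $g\ge0$ satisfies
$$(1+t)\,\mathrm E\,g(tW)\le g(0)+C\int_0^\infty g(r)\,dr\quad\text{for }t\ge0.\tag{8}$$

Finally, if $F$ has no atoms, then for each $y$ we have $F_u(y\cdot u)+\bar F_u(y\cdot u)=1$ for almost every $u$, by Fubini's theorem. With $m(y,u)=\mathrm E\operatorname{sign}((X-y)\cdot u)$, this gives
$$\Psi_\eta(y,e)=1-\eta-\mathrm E_e|m(y,U)+\eta|.\tag{9}$$

### Proof of Theorem 1

Let $G=(1-\epsilon)F+\epsilon Q$, $y\ne z$ and $e=z-y$. Fix $u$ with $u\cdot e>0$, and put
$$a=F_u(y\cdot u),\quad b=\bar F_u(y\cdot u),\quad a'=F_u(z\cdot u),\quad b'=\bar F_u(z\cdot u),\quad\gamma=\bar Q_u(z\cdot u).$$
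Then $a\le a'$ and $b\ge b'$. After division by $1-\epsilon$, the univariate depth of $y$ under $G$ is at least $\min(a,b+\eta\gamma)$, and that of $z$ is at most $\min(a'+\eta,b'+\eta\gamma)$. We claim that
$$\min(a,b+\eta\gamma)-\min(a'+\eta,b'+\eta\gamma)\ge\min(a-\eta,b)-\min(a',b').$$
If $a\le b+\eta\gamma$, the left side is at least $a-\eta-\min(a',b')$. Otherwise $b'\le b<a\le a'$, and the left side is at least $b-b'=b-\min(a',b')$. This proves the claim. Applying $2\mathrm E_e$ gives
$$D(y;G)-D(z;G)\ge(1-\epsilon)\big[\Psi_\eta(y,z-y)-D(z;F)\big].\tag{10}$$
For $Q=\delta_z$ there is equality, because direct substitution gives
$$D(y;G)=2\epsilon+(1-\epsilon)\Psi_\eta(y,z-y),\qquad D(z;G)=2\epsilon+(1-\epsilon)D(z;F).\tag{11}$$
Statement 1 implies statement 3 by (10), and statement 3 implies statement 2 by (11). Statement 2 implies statement 1 by definition.

For uniqueness, let $\eta'>\eta$ correspond to $\epsilon'$, and suppose some $y\ne z$ is at least as deep as $z$. By (11) and statement 3,
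$$\Psi_{\eta'}(y,e)\ge D(z;F)\ge\Psi_\eta(y,e).$$
The integrands in (2) for $\eta$ and $\eta'$ must then agree almost everywhere, which forces both to equal $\bar F_U(y\cdot U)$. Therefore
$$2\,\mathrm E_e\bar F_U(y\cdot U)=D(z;F)\le2\,\mathrm E_e\bar F_U(z\cdot U),$$
and so $\Pr_e(y\cdot U\le X\cdot U<z\cdot U)=0$. Given $X=x$ off the line through $y$ and $z$, this event has probability $\angle(y-x,z-x)/\pi>0$. Hence $F$ is concentrated on that line. □

### Proof of Corollary 1

Let $L(s)=\mathrm E|h(sW)-\eta|$. The function $h$ is odd and $m(y,u)=-h(y\cdot u)$. By (9),
$$\Psi_\eta(y,e)\le1-\eta-L(\|y\|),$$
with equality when $y$ is a nonnegative multiple of $e$. Also, $D(z;F)=1-\mathrm Eh(\|z\|W)$. So the stated inequality implies statement 3 of Theorem 1.

Conversely, applying statement 3 on the segment from $0$ to $z$ gives $\mathrm Eh(\|z\|W)\le\eta+L(s)$ for $0\le s<\|z\|$. For $s\ge\|z\|$ the same inequality holds because $h$ is nondecreasing.

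In the normal case, $h(x)\le x\sqrt{2/\pi}$ for $x\ge0$, and $\mathrm EW\le d^{-1/2}$. Hence $\mathrm Eh(\|z\|W)\le\eta$ on the stated ball. □

### Proof of Theorem 2

**Lemma 1.** *If $\eta>\eta^*(F)$, there are a unit vector $e$ and $c>0$ such that $\Psi_\eta(y,e)\le-c/(1+\|y\|)$ for all $y$.*

*Proof.* If $\eta^*=1$, then $\Psi_\eta\le2(1-\eta)<0$. Otherwise, choose $e$ with $\Psi_{\eta^*}(\cdot,e)\le0$. By (7), $X_\perp$ is not constant.

Fix $y$, and write $A=F_U(y\cdot U)$, $B=\bar F_U(y\cdot U)$ and $N=\{B>A-\eta^*\}$. The inequality $\Psi_{\eta^*}(y,e)\le0$ gives
$$\mathrm E_eB\le\mathrm E_e(B-A+\eta^*)_+\le2\Pr\nolimits_e(N).$$
Raising $\eta^*$ to $\eta$ lowers the minimum in (2) by $\eta-\eta^*$ on $N$, and does not increase it elsewhere. Thus
$$\Psi_\eta(y,e)\le-2(\eta-\eta^*)\Pr\nolimits_e(N)\le-(\eta-\eta^*)\,\mathrm E_eB.$$
Now apply (6). □

Suppose $z_j\in\mathcal A_\epsilon(F)$ and $\|z_j\|\to\infty$. Passing to a subsequence, assume $z_j/\|z_j\|\to e$. By (5) and Theorem 1, every $y$ satisfies
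$$\Psi_\eta(y,e)=\lim_j\Psi_\eta(y,z_j-y)\le\lim_jD(z_j;F)=0.$$
Hence $\eta\ge\eta^*$.

Conversely, let $\eta>\eta^*$, take $e$ from Lemma 1, and let $K$ be any ball. Put $G_t=(1-\epsilon)F+\epsilon\delta_{te}$. By (5), for large $t$ we have $\Psi_\eta(y,te-y)<0$ throughout $K$. By (11),
$$D(y;G_t)<2\epsilon\le D(te;G_t)\quad\text{for all }y\in K.\tag{12}$$
So the deepest points of $G_t$ lie outside $K$. □

### Proof of Proposition 1

Adding $k$ points is a contamination with $\eta=k/n$. By Theorem 1, every attainable point is attained with $k$ coincident points. The first assertion now follows from Theorem 2. It remains to show that $\eta^*(F_n)\to\eta^*(F)$ almost surely.

Let $\Delta_n$ be the supremum over closed half-spaces of the absolute difference between their $F_n$-mass and their $F$-mass. Then $\Delta_n\to0$ almost surely [12]. Let $\Psi^{(n)}$ denote (2) for $F_n$. Since $|\Psi^{(n)}_\eta-\Psi_\eta|\le2\Delta_n$, we have $\liminf\eta^*(F_n)\ge\eta^*(F)$. This settles the case $\eta^*(F)=1$.

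Now suppose $\mathrm E\|X\|<\infty$, and set
$$g_n(r)=\min\big(\Delta_n,\ F_n\{\|x\|\ge r\}+F\{\|x\|\ge r\}\big).$$
Either a half-space with boundary $\{x\cdot u=s\}$ or its complement lies in $\{\|x\|\ge|s|\}$. Hence
$$|\Psi_\eta^{(n)}(y,e)-\Psi_\eta(y,e)|\le2\,\mathrm E\,g_n(\|y\|W),$$
where the expectation is over $W$. For every $R>0$,
$$\int_0^\infty g_n\le R\Delta_n+\int(\|x\|-R)_+\,d(F_n+F)(x).$$
The strong law, followed by $R\to\infty$, shows that $\int g_n\to0$ almost surely. By (8),
$$\sup_y\,(1+\|y\|)\,|\Psi_\eta^{(n)}(y,e)-\Psi_\eta(y,e)|\to0.$$
For $\eta>\eta^*(F)$, Lemma 1 then gives $\eta^*(F_n)\le\eta$ for all large $n$. □

### Proof of Theorem 3

For $\eta<1$, put $\tau=(1-\eta)/2$ and
$$\chi_\eta(b)=\min(b,1-\eta-b)=2\min(b,\tau)-b.$$

**Lemma 2.** *For $\eta<1$, $e\in S^{d-1}$ and $w\in\mathbb R^d$,*
$$\liminf_{t\to\infty}t\,\Psi_\eta(w+te,e)\ge2p(0)\,\mathrm E\int_0^\infty\chi_\eta\big(\bar F_V(w\cdot V+x)\big)\,dx.$$

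*Proof.* Substituting $x=tW$ gives
$$t\,\Psi_\eta(w+te,e)=2\,\mathrm E\int_0^t\min\big(\bar F_u(w\cdot u+x),\,F_u(w\cdot u+x)-\eta\big)\,p(x/t)\,dx,$$
where $u=(x/t)e+\sqrt{1-x^2/t^2}\,V$. As $t\to\infty$ we have $u\to V$. For each $V$ and all but countably many $x$, the integrand therefore tends to $p(0)\chi_\eta(\bar F_V(w\cdot V+x))$.

Choose $R$ with $\Pr(\|X-w\|\le R)\ge\eta$. The integrand is nonnegative for $x\ge R$, and is bounded below by a constant for $x\le R\le t/2$. Fatou's lemma applies. □

*Property 1.* The upper bound follows from $\eta^*\le1$. For the lower bound, fix $e$. We show that $\sup_y\Psi_\eta(y,e)>0$ for $\eta<1/2$, and also for $\eta=1/2$ if the support of $X_\perp$ has at least three points. The latter condition holds for every $e$ when $F$ is not concentrated on two parallel lines. So both assertions will follow from (3) and Theorem 2.

If $X_\perp$ is constant, use (7).

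If $\mathrm E\|X_\perp\|=\infty$, take $w=0$ in Lemma 2. For all large $x$, uniformly in $V$, we have $\chi_\eta(\bar F_V(x))=\bar F_V(x)$. Moreover, $\mathrm E\int_0^\infty\bar F_V(x)\,dx=\mathrm E(X\cdot V)_+$ is a positive multiple of $\mathrm E\|X_\perp\|$. The bound in Lemma 2 is therefore $+\infty$ for every $\eta<1$.

In the remaining case, take $w=\mathrm EX_\perp$. Fix a unit vector $v\perp e$. Let $Y=(X-w)\cdot v$ have distribution function $H$, and let $Y'$ be an independent copy. Since $\mathrm EY=0$, Jensen's inequality gives
$$\mathrm E|Y|\le\mathrm E|Y-Y'|=2\int_{\mathbb R}H(1-H).$$
The integrals in Lemma 2 for $V=v$ and $V=-v$ add up to
$$2\int_0^\infty\min(1-H,\tau)+2\int_{-\infty}^0\min(H,\tau)-\mathrm E|Y|\ \ge\ 2\int_{\mathbb R}\big[\min(H,1-H,\tau)-H(1-H)\big].$$
If $\eta<1/2$, then $\tau>1/4$, and the last integrand is positive wherever $0<H<1$. If $\eta=1/2$, it is nonnegative, and it is positive wherever $H\notin\{0,1/2,1\}$. The integral is thus positive when $Y$ has at least two support points in the first case, or at least three in the second. Any given distinct support points of $X_\perp$ have distinct projections for almost every $v$. Hence the bound in Lemma 2 is positive.

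*Property 2.* The first assertion follows from the case $\mathrm E\|X_\perp\|=\infty$ above, which now applies to every $e$.

For the second, choose $e$ so that $X_\perp$ is not constant. Let $0<\tau\le1/8$, $B=\bar F_U(y\cdot U)$ and $g(r)=\min(\tau,\Pr(\|X\|\ge r))$. As $F$ has no atoms, $\Psi_\eta(y,e)=2\mathrm E_e\chi_\eta(B)$.

If $B\ge1/2$, then $\chi_\eta(B)\le-B/2$. If $B<1/2$, then $B$ is the univariate depth, and (1) gives $\chi_\eta(B)\le2g(|y\cdot U|)-B/2$. By (6) and (8),
$$(1+\|y\|)\Psi_\eta(y,e)\le4\tau+4C\int_0^\infty g-c.$$
Since $\mathrm E\|X\|<\infty$, the right side is negative for small $\tau$. Hence $\eta^*<1$.

*Property 3.* Fix $\eta\in(1/2,1)$ and orthogonal unit vectors $a$ and $e$. For small $\delta>0$, let $X=\pm a+R\Theta$. Here the sign is fair, $\Theta$ is uniform on $S^{d-1}$, $\log R$ is uniform on $[2\log\delta,\log\delta]$, and all three are independent. This distribution is absolutely continuous and centrally symmetric. It suffices to show that $\Psi_\eta(\cdot,e)\le0$ for small $\delta$.

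For $y\in\mathbb R^d$, put
$$r_\pm=\|y\mp a\|,\quad\beta_\pm=\Pr(R<r_\pm),\quad s_\pm=\operatorname{sign}((\pm a-y)\cdot U),\quad m_0=\tfrac12(\beta_+s_++\beta_-s_-).$$
If $\|x'\|<\|x\|$, then
$$\mathrm E\big|\operatorname{sign}((x+x')\cdot U)-\operatorname{sign}(x\cdot U)\big|\le\frac2\pi\arcsin\frac{\|x'\|}{\|x\|}\le\frac{\|x'\|}{\|x\|}.$$
In the definition of $m(y,U)$, replace $X-y$ by the longer of its two summands $\pm a-y$ and $R\Theta$. Since $\Theta$ is symmetric, the result is $m_0$. Therefore
$$\mathrm E_e|m(y,U)-m_0|\le\max_\pm\mathrm E\min(R/r_\pm,\ r_\pm/R).$$
The right side is always at most $2/\log(1/\delta)$. For $\|y\|\ge2$ it is also at most $\delta/(\|y\|-1)$. Thus
$$\sup_y\,(1+\|y\|)\,\mathrm E_e|m(y,U)-m_0|\to0\quad\text{as }\delta\to0.\tag{13}$$

Suppose first that $\beta_+=\beta_-=1$. Then $|m_0+\eta|$ equals $1-\eta$ when $s_+=s_-=-1$, and is otherwise at least $\eta$, almost surely. One of the norms $\|y_\perp\mp a\|$ is at least $1$, so (4) gives
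$$\mathrm E_e|m_0+\eta|\ge1-\eta+\frac{2\eta-1}{\pi(1+\|y\|)}.$$

Otherwise, say $\beta_+<1$. Then $\|y-a\|<\delta$, $\beta_-=1$ and $\Pr_e(s_-=1)=1/2+O(\delta)$. When $s_-=1$, we have $|m_0+\eta|\ge\eta+\frac12-\frac12\beta_+$. When $s_-=-1$, we have $|m_0+\eta|\ge\frac12\beta_+-\eta+\frac12$. These two bounds sum to $1$, so
$$\mathrm E_e|m_0+\eta|\ge\tfrac12-O(\delta)=1-\eta+\big(\eta-\tfrac12\big)-O(\delta).$$
Together with (9) and (13), the two cases show that $\Psi_\eta(y,e)<0$ for all $y$ once $\delta$ is small. □

### Proof of Theorem 4

The case $\mathrm E|Z|=\infty$ follows from Theorem 3. Assume $\mathrm E|Z|<\infty$ and $\mu=0$. By rescaling, assume also that the smallest eigenvalue of $\Sigma$ is $1$. Put
$$\sigma(u)=(u^\top\Sigma u)^{1/2},\qquad h(x)=2\Pr(Z\le x)-1,\qquad\kappa_\eta(x)=|h(x)-\eta|-(1-\eta).$$
By (9),
$$\Psi_\eta(y,e)=-\mathrm E_e\,\kappa_\eta\big(y\cdot U/\sigma(U)\big).\tag{14}$$

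The variable $|Z|$ is distributed as $\|X_0\|W$ with independent factors. Since $d\ge3$, it has a nonincreasing density. Thus $h$ is odd, continuous, and concave on $[0,\infty)$. Its inverse on $[0,1)$ is convex with $h^{-1}(0)=0$. Splitting the integral at $h^{-1}(\eta)$ gives
$$\int_0^\infty\kappa_\eta=\int_0^\eta h^{-1}-\int_\eta^1h^{-1}.$$
This is strictly increasing in $\eta$ and vanishes at $\eta_0=h(q)$. By convexity,
$$\tfrac12\int_0^1h^{-1}=\int_0^{\eta_0}h^{-1}\le\eta_0^2\int_0^1h^{-1},$$
so $\eta_0\ge1/\sqrt2$. It remains to prove that $\eta^*=\eta_0$.

*Lower bound.* For $\eta<\eta_0$ and any $e$, the bound in Lemma 2 with $w=0$ equals
$$-p(0)\,\mathrm E\sigma(V)\int_0^\infty\kappa_\eta>0.$$
Hence $\eta^*\ge\eta_0$.

*Upper bound.* Write $\kappa=\kappa_{\eta_0}$, and for $c\ge0$ put $J(x,c)=\kappa(x+c)+\kappa(x-c)$. We need three facts.

(i) *If $x\le c$, then $J(x,c)>0$.* Indeed, $\kappa(x-c)\ge2\eta_0-1$ and $\kappa(x+c)\ge\eta_0-1$, and $3\eta_0>2$.

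(ii) *For all $x,c\ge0$, $\int_0^xJ(s,c)\,ds\ge0$.* On $[0,\infty)$, the function $\kappa$ is first nonnegative and then nonpositive, and its integral is zero. So $\int_0^r\kappa\ge0$ for every $r\ge0$. For $x\le c$, use (i). For $x>c$, write
$$\int_0^xJ(s,c)\,ds=\int_0^{x+c}\kappa+\int_0^{x-c}\kappa+\int_0^c[\kappa(-s)-\kappa(s)]\,ds.$$
Each term is nonnegative.

(iii) *For $x\ge0$, the function $J(x,\cdot)$ is nonincreasing up to $(x-q)_+$ and nondecreasing afterwards.* For $c\ge|x-q|$, it equals $h(x+c)-h(x-c)$ plus a constant, which is nondecreasing in $c$. For $c\le|x-q|$, it equals
$$\operatorname{sign}(x-q)\,[h(x+c)+h(x-c)]$$
plus a constant. The bracket is nonincreasing in $c$, because $h'(s)$ is a nonincreasing function of $|s|$ and $|x-c|\le x+c$.

Now let $e$ be a unit eigenvector of $\Sigma$ with eigenvalue $1$, and fix $y$. Condition on $V\in\{v,-v\}$ and write $s=\sigma(v)\ge1$. The variable
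$$T=\frac W{\sigma(U)}=\frac W{\sqrt{s^2-(s^2-1)W^2}}$$
is an increasing convex function of $W$, mapping $[0,1]$ onto itself. It therefore has a nonincreasing density. With $a=y\cdot e$ and $b=|y\cdot v|/s$, we have
$$y\cdot U/\sigma(U)=aT\pm b\sqrt{1-T^2},$$
where the sign is fair and independent of $T$. Put $c(t)=b\sqrt{1-t^2}$. By (14), the inequality $\Psi_{\eta_0}(y,e)\le0$ will follow from
$$\int_0^{t_0}J(at,c(t))\,dt\ge0\quad\text{for all }t_0\in(0,1].\tag{15}$$

For $a\le0$, this follows from (i). Let $a>0$. The function $c(t)-(at-q)_+$ is continuous, nonnegative at $0$ and nonpositive at $1$. Let $t_1$ be a zero, and put $c_1=c(t_1)$. Since $c(t)$ is nonincreasing and $(at-q)_+$ is nondecreasing, $c_1$ lies between them for every $t\in[0,1]$. By (iii),
$$J(at,c(t))\ge J(at,c_1).$$
Now (15) follows from (ii). Hence $\eta^*\le\eta_0$. □

### Proof of Theorem 5

*Part 1.* Jensen's inequality gives $D_\varphi\le\varphi(D/2)$. In particular, $D_\varphi$ vanishes at infinity. It is also upper semicontinuous, so it has maximizers.

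We compare the two depths in the manner of Theorem 5 of [8]. Let $\epsilon>\epsilon^*(F)$, and take $K$ and $G_t$ as in (12). For $y\in K$ we have $D(y;G_t)/2<\epsilon$. We also have $D(y;G_t)/2\le1-\epsilon$, because $y\ne te$. Thus $D(y;G_t)/2<\min(\epsilon,1/2)$, and
$$D_\varphi(y;G_t)\le\varphi\big(D(y;G_t)/2\big)<\varphi(\epsilon)\le D_\varphi(te;G_t).$$
So the maximizers lie outside the arbitrary ball $K$.

*Part 2.* Assume $\mu=0$ and $\epsilon<1/2$, and let $\varphi(x)=1-(1-2x)_+^2$. Let $H$ be the distribution function of $Z$, let $f(r)=4r(1-r)$, and put
$$\lambda(x)=f\big(\epsilon+(1-\epsilon)(1-H(x))\big)-f(\epsilon)=4(1-\epsilon)^2(1-H(x))(H(x)-\eta).$$
If $\mathrm E|Z|=\infty$, then $\int_0^\infty\lambda=\infty$. Otherwise,
$$\int_0^\infty\lambda=(1-\epsilon)^2\big(\mathrm E|Z-Z'|-2\eta\,\mathrm E|Z|\big).$$
Since $\epsilon^*_{ID}\le1/2$ by Part 1, it suffices to show that the sign of this integral decides breakdown.

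Suppose the integral is positive. By Fatou's lemma, as in Lemma 2, we can fix $t$ with $\mathrm E\lambda(tW)>0$. Let $G=(1-\epsilon)F+\epsilon Q$ and $\|z\|>t$, and put $e=z/\|z\|$ and $y=te$. For $u\cdot e>0$, write
$$\gamma=\bar Q_u(y\cdot u),\qquad r=\epsilon\gamma+(1-\epsilon)(1-H(y\cdot u)).$$
The univariate depth of $y$ is at least $\min(r,1-r)$, and that of $z$ is at most $\epsilon\gamma+1-H(z\cdot u)$. Since $f$ is concave and $\gamma\le1$, we have $f(r)-f(\epsilon\gamma)\ge\lambda(y\cdot u)$. As $\varphi$ is $4$-Lipschitz,
$$D_\varphi(y;G)-D_\varphi(z;G)\ge\mathrm E\lambda(tW)-4\,\mathrm E[1-H(\|z\|W)].$$
This is positive for large $\|z\|$, uniformly in $Q$. Hence the deepest points stay bounded.

Suppose the integral is negative. Then $\eta>1/2$, and on $[0,\infty)$ the function $\lambda$ is first negative and then nonnegative. So $\int_0^x\lambda<0$ for all $x>0$. Since $W$ has a nonincreasing density, $\mathrm E\lambda(sW)<0$ for every $s\ge0$. Also, $\lambda(-x)\le\lambda(x)$ for $x\ge0$.

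Let $Q_t$ be uniform on the unit ball about $te$, and let $G_t=(1-\epsilon)F+\epsilon Q_t$. As $t\to\infty$, the probability that a random hyperplane through a given bounded set meets this ball tends to zero, and $D_\varphi(te/2;G_t)\to f(\epsilon)$. Therefore, uniformly for $y$ in bounded sets,
$$D_\varphi(y;G_t)-D_\varphi(te/2;G_t)\to\mathrm E_e\lambda(y\cdot U)\le\mathrm E\lambda(\|y\|W)<0.$$
The last expectation is continuous in $y$. So the deepest points leave every bounded set. □

### Proof of Theorem 6

Let $F=F_n$ be the empirical distribution of $x_1,\dots,x_n$, and let $\eta=k/n$. In any direction $u$, the $r$th smallest projection $s$ satisfies $nF_u(s)\ge r$ and $n\bar F_u(s)\ge n+1-r$, with equality if there are no ties. Hence, for every $e$,
$$\frac1n\sum_{i=1}^n\Psi_\eta(x_i,e)\ge\frac2{n^2}\sum_{r=1}^n\min(n+1-r,\ r-k)=\frac{2\,\Gamma(n,k)}{n^2}.\tag{16}$$
In the last sum, the terms with $r\le k$ contribute $-k(k-1)/2$, and the others contribute $\lfloor(n-k+1)^2/4\rfloor$. Equality holds in (16) when the $x_i$ are distinct.

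Suppose $\Gamma>0$. Take $e=z/\|z\|$ in (16), and apply (5) and (10). It follows that every $z$ of sufficiently large norm is strictly less deep than some $x_i$, whatever points are added.

Suppose $\Gamma<0$ and $d\ge3$. Let the $x_i$ be the vertices of a regular $n$-gon centred at $0$ in a plane orthogonal to $e$. By rotational symmetry, each $\Psi_\eta(x_i,e)$ equals $2\Gamma/n^2<0$. Add $k$ copies of $te$. By (5) and (11), for large $t$ the point $te$ is strictly deeper than every $x_i$. □
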